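# SUDOKU Codes with Short Constraints Approach Erasure Capacity over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** SUDOKU codes are considered in which each constraint asks $d_c$ variables to take different values from an alphabet of size $q>d_c$. It is shown that, with a suitable interleaver and a large enough alphabet, long regular codes of this kind attain any rate below the capacity $1-\delta$ of the erasure channel. This holds for all $d_c\ge2$ with $q-d_c=q^{1-o(1)}$. Within this range, the exact condition for the subset decoder of Atkins and Sayir to do the same is found. If $d_c=q^{\beta+o(1)}$, that decoder can approach capacity as $q\to\infty$ if and only if $\beta\ge1-\delta$. The impossibility half holds for every factor graph. The alphabet has to grow, since the gap to capacity is at least of order $1/\ln q$ under any decoder. The codes are obtained by counting. They have large variable degree and many short cycles, and no efficient encoder is given.

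## I. Introduction

A SUDOKU puzzle can be read as a codeword with erasures, and solved by passing messages on a factor graph, as is done for low-density parity-check (LDPC) codes [1]. Atkins and Sayir [2] extended the puzzle to codes of any length, with variable degree $d_v$ and constraint degree $d_c\le q$. They described an erasure decoder whose messages are subsets of the alphabet, and computed its thresholds for random interleavers with $d_v=3$ and $d_c=q$. Sayir and Sarwar [3] corrected those thresholds and withdrew the rate conjectured in [2]. They also reported a rate estimate by Vontobel, which is zero for all the parameters whose thresholds they could compute.

This leaves the question of how good the codes and the decoder of [2] can be when the degrees and the interleaver are chosen freely:

- can SUDOKU codes approach capacity? (yes, as $q\to\infty$, if $q-d_c=q^{1-o(1)}$)
- can they do so under the subset decoder? (in that range, yes if $d_c\ge q^{1-\delta-o(1)}$)
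- can the exponent $1-\delta$ be lowered? (no, for any factor graph)
- is a fixed alphabet enough? (no, for any decoder)

To our knowledge, no family of SUDOKU codes has been shown before to approach capacity. The difficulty is that the code consists of *all* solutions of its constraints, so bad words cannot be discarded. This distinguishes the problem from that of selecting well-separated colourings of a graph, studied by Zhu [4].

Our construction checks an algebraic code two symbols at a time. This idea is due to Gowers and Janzer [5], who built on Behrend [6] and on Ruzsa and Szemerédi [7]. We combine short algebraic codes with a sparse graph code, as Alon and Luby did [8], and arrange the parities in a cascade, as in [9]. Other borrowed ideas are credited where they occur.

Section II describes the decoder. Section III states and proves the results, and Section IV concludes.

## II. Decoder

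Write $[q]=\{1,\dots,q\}$. A SUDOKU code of length $n$ is specified by a list of sets of variables, called constraints. It consists of all $x\in[q]^n$ that take distinct values within each constraint. The code is $(d_v,d_c)$-regular if every constraint has $d_c$ variables and every variable lies in $d_v$ constraints. A constraint may be listed more than once. Two variables are *neighbours* if they share a constraint.

Entropies and $\log$ are to base $q$, and the rate of a code $\mathcal C$ is $\frac1n\log|\mathcal C|$. The channel erases each variable independently with a fixed probability $\delta\in(0,1)$. We write $S$ for the erased set, $Y$ for the output and $C=1-\delta$ for the capacity.

The *subset decoder* keeps a list for each variable. The list starts as $[q]$ if the variable is erased, and as the received value otherwise. The following rule is applied for as long as it has any effect:

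> If $\mathcal J$ is a set of variables in one constraint, and the union $A$ of their lists has $|A|=|\mathcal J|$, delete $A$ from the lists of the other variables in that constraint.

A variable is *decided* when its list has one element. We write $F(x,S)$ for the set of variables left undecided when $x$ is sent.

The decoder in [2] applies this rule to extrinsic messages. By induction its messages contain our final lists, so our impossibility result applies to it. When a constraint is listed twice, each copy receives the deductions of the other, and the extrinsic decoder carries out the rule in full for that constraint. Our construction repeats every constraint that it uses in decoding, so it also works for both versions.

By induction, every list contains the transmitted value. Hence the set $A$ in the rule is exactly the set of transmitted values on $\mathcal J$. Let $\mathcal N_c(v)$ be the set of neighbours of $v$ whose transmitted value is $c$.

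**Lemma 1.** *Suppose that all constraints have at most $d$ variables, where $d>1$. Let $U\subseteq S$ be such that each $v\in U$ has at least $d$ values $c$ with $\mathcal N_c(v)\subseteq U$. Then $U\subseteq F(x,S)$.*

*Proof.* Consider the first deletion of such a value $c$ from the list of some $v\in U$. It requires a variable in $\mathcal N_c(v)\subseteq U$ whose list has at most $|\mathcal J|<d$ elements. But until then all lists in $U$ have at least $d$ elements. So no such deletion occurs. ∎

## III. Approaching Capacity with SUDOKU Codes

Our main result is the following.

**Proposition 1.** *Let $0<R<C$ and $R<\beta<1$. There is $\sigma>0$ such that the following holds for all large $q$ and all $d_c$ with $2\le d_c\le q-q^{1-\sigma}$. For some $d_v$ and $\xi>0$, there are arbitrarily long $(d_v,d_c)$-regular SUDOKU codes of rate at least $R$ such that, for every transmitted codeword, with probability at least $1-e^{-\xi n}$,*

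- *(a) only one codeword agrees with the received word;*
- *(b) if $d_c\ge q^\beta$, the subset decoder decides every variable.*

Constraints of degree $q^{C}$ are therefore long enough for the subset decoder to approach capacity. No smaller exponent will do.

**Proposition 2.** *Let $0<\beta<C$. There is $\epsilon>0$ such that the following holds for all large $q$. If a SUDOKU code has rate at least $C-\epsilon$ and all its constraints have at most $q^\beta$ variables, then for a uniformly random codeword the subset decoder leaves on average more than $\epsilon n$ variables undecided.*

The growth of the alphabet is also necessary.

**Proposition 3.** *Fix $q$. Consider a sequence of SUDOKU codes in which, for a uniformly random codeword, the expected fraction of variables not determined by $Y$ tends to zero. Then the upper limit of the rates is at most*
$$\int_\delta^1\log\bigl(1+(q-1)s\bigr)\,ds .$$
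*This is less than $C$, and equals $C-(1-\delta+\delta\ln\delta+o(1))/\ln q$ as $q\to\infty$.*

Subsections A to C prove Proposition 1. Subsections D and E prove the other two.

### A. Checking a Code by Pairs

We begin with an example. Suppose that three vectors have squared norms $2$ and pairwise inner products $-1$. Then $\|z_1+z_2+z_3\|^2=6-6=0$. Conditions on pairs have thus enforced the parity check $z_1+z_2+z_3=0$.

In general, let $\mathcal H\subseteq[P]^l$, and call the entries of its words *digits*. A digit in position $i$ *matches* a digit in position $j\ne i$ if some word of $\mathcal H$ has these two digits in these positions. The next lemma is a form of [5, Theorem 1.2], with a short proof for completeness.

**Lemma 2.** *Let $1\le r<l$ and $\sigma>0$. For all large $P$ there is $\mathcal H\subseteq[P]^l$ with $|\mathcal H|\ge P^{r-\sigma}$ and the following property. Given pairwise matching digits in $r$ positions, at most one digit in any other position matches all of them.*

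*Proof.* Fix an integer $D>2l^2/\sigma$ and put $M=\lfloor P^{1/D}/l^r\rfloor$. Consider the $M^{Dr}$ polynomials $f$ of degree less than $r$ with coefficients in $\{0,\dots,M-1\}^D$. They give distinct words $(f(1),\dots,f(l))$. The entries lie in $\{0,\dots,l^rM-1\}^D$, which we identify with a subset of $[P]$.

The Gram matrix $(\langle f(i),f(j)\rangle)_{i,j}$ takes at most $(Dl^{2r}M^2)^{l^2}$ values. Let $\mathcal H$ be the set of words with the most common Gram matrix. Then $|\mathcal H|=\Omega(P^{r-2l^2/D})$, which is large enough.

Let $|I|=r$ and $j\notin I$. Lagrange interpolation gives real numbers $\lambda_i$ with $f(j)=\sum_{i\in I}\lambda_if(i)$ for every $f$. If digits $z_i$, $i\in I\cup\{j\}$, match pairwise, their norms and inner products are those of any word in $\mathcal H$. For such a word,
$$\Bigl\|z_j-\sum_{i\in I}\lambda_iz_i\Bigr\|^2=\Bigl\|f(j)-\sum_{i\in I}\lambda_if(i)\Bigr\|^2=0 .$$
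Hence $z_j$ is determined. ∎

In particular, any $r$ digits determine a word of $\mathcal H$. Fixing $j\le r$ digits therefore leaves at most $P^{r-j}$ words.

### B. Construction and Rate

The variables will form groups of size $q$, each holding a permutation of the alphabet. For each value $c$, the *locations* of $c$ in the groups will form a word of an erasure code. A conflict between two variables says that $c$ cannot be at both locations. This is a condition on pairs, which is all that Lemma 2 needs.

*Parameters.* Choose the following in order.

- Positive integers $a,b$ with $R<a/(a+b)<\min(\beta,C)$.
- A number $0<\sigma<1/4$ with
$$\frac{a-5\sigma}{a+b-4\sigma}-6\sigma>R,\qquad \frac a{a+b-4\sigma}<\beta. \tag{1}$$
- Integers $T\ge1/\sigma$ and $k\ge3/\sigma$.
- A number $\eta>0$ with the following property. For every large multiple $N$ of $k$, there is a simple bipartite graph $\Gamma$ with $N$ nodes of degree 3 and $3N/k$ *checks* of degree $k$, in which every non-empty set of at most $\eta N$ nodes meets some check exactly once. Such an $\eta$ exists because the smallest stopping sets of random $(3,k)$-regular LDPC codes have linear size [10].
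- An integer $m\ge b$ with the following property. If $m$ packets of $a$ digits and $m$ packets of $b$ digits are erased independently with probability $\delta$, then the probability that fewer than $am$ digits survive is below $\eta/2$. This holds for large $m$ because $C(a+b)>a$.

Let $q$ be large, and put
$$P=\lceil q^{1/(a+b-4\sigma)}\rceil,\qquad Q=\lceil P^{a-2\sigma}\rceil .$$
Then $Q\le q^\beta$ by (1), and $q/Q\le P^{b-2\sigma}$. Lemma 2 provides two sets:

- $\mathcal H\subseteq[P]^{(a+b)m}$, with $r=am$ and $|\mathcal H|\ge P^{am-\sigma}$;
- $\mathcal H'\subseteq[q^2]^k$, with $r=k-1$ and $|\mathcal H'|\ge q^{2k-5/2}$.

Also split $[q]$ into $\lceil q^\sigma\rceil$ *classes* of size at most $q^{1-\sigma}+1$.

*Variables.* Let $N$ be a large multiple of $km$. There are $T$ *layers*, each made of $N$ *groups* of $q$ variables, so $n=TNq$. In each layer, identify the groups with the nodes of a copy of $\Gamma$, and also divide them into $N/m$ *blocks* of $m$ groups. For $t<T$, the $j$-th blocks of layers $t$ and $t+1$ form a *link*.

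Two groups are *related* if they share a link, share a check, or are consecutive in layer 1 or in layer $T$. Each group is related to at most $4m+3k+2$ others.

*Labels.* Give the variables four kinds of label. All the following choices are uniform and independent.

1. In each group, an injection gives every variable an *address* $(h,y)\in[P]^b\times[P]^a$. The variables of a group with the same $h$ form a *cell*. In each link, the positions of $\mathcal H$ are allotted in a fixed way to the $y$-digits of its $m$ groups in layer $t$ and the $h$-digits of its $m$ groups in layer $t+1$.
2. For each check and each of its $k$ groups, an injection gives every variable a *check label* in $[q^2]$. The $k$ groups correspond to the positions of $\mathcal H'$.
3. In each group of layers 1 and $T$, a bijection gives every variable an *end label* in $[q]$.
4. Every variable receives one of the classes as its *class label*.

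*Conflicts.* Any two variables of the same group conflict. Two variables of different groups conflict in each of these cases:

1. the groups share a link, and a digit of one variable fails to match a digit of the other in that link;
2. the groups share a check, and the labels for that check do not match;
3. the groups are consecutive in layer 1 or $T$, and the end labels differ;
4. the groups are related, and the class labels differ.

Let $\mathcal C$ be the set of all words in which conflicting variables have different values.

*Rate.* Let $\Omega$ be the set of words in which every group holds a permutation. Then $|\Omega|=(q!)^{n/q}\ge(q/e)^n$. Call $x\in\Omega$ *good* if:

1. all cells have at most $Q$ variables, and in each link the digits of the variables with any given value form a word of $\mathcal H$;
2. in each check, the labels of the variables with any given value form a word of $\mathcal H'$;
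3. within layer 1, and within layer $T$, variables with equal values have equal end labels;
4. the class label of each variable is the class of its value.

Good words belong to $\mathcal C$. For a fixed $x\in\Omega$ the four conditions are independent, and we bound their probabilities in turn.

For the first condition we count suitable address assignments. Fix the $h$-parts in layer 1 so that all cells have at most $Q$ variables. Then go through the layers $t=1,\dots,T$, through their blocks, and through the values $c$. At each step choose a word of $\mathcal H$. It supplies the $y$-parts of the variables of value $c$ in the block and, if $t<T$, the $h$-parts of the variables of value $c$ in the linked block of layer $t+1$.

In each of the $m$ groups of layer $t$, the word must avoid the fewer than $Q$ $y$-parts already used in the relevant cell. In each of the $m$ groups of layer $t+1$, it must avoid the at most $q/Q$ cells that already have $Q$ variables. The number of words excluded is at most
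$$mQP^{am-a}+m(q/Q)P^{am-b}\le3mP^{am-2\sigma}\le|\mathcal H|/2 .$$
There are $n/m$ steps. Different choices give different assignments, since the $y$-parts determine the word. There are at most $P^{(a+b)n}$ assignments in all, so the first condition has probability at least
$$(|\mathcal H|/2)^{n/m}P^{-(a+b)n}\ge(2P^{b+\sigma})^{-n}.$$

For the second condition, consider one check and choose $q$ words of $\mathcal H'$ in turn, distinct in every position. At each step at most $kq\cdot q^{2(k-2)}\le|\mathcal H'|/2$ words are excluded. The probability for this check is thus at least $(|\mathcal H'|/2)^q\,q^{-2kq}\ge q^{-3q}$. There are at most $\sigma NT$ checks, so the second condition has probability at least $q^{-3\sigma n}$.

The third condition has probability at least $(q!)^{-2N}\ge q^{-2\sigma n}$. The fourth has probability $\lceil q^\sigma\rceil^{-n}$.

By averaging, some labelling has at least $q^{\rho n}$ good words, where
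$$\rho=1-\frac{b+\sigma}{a+b-4\sigma}-6\sigma-o(1).$$
The $o(1)$ tends to zero as $q\to\infty$, uniformly in $N$. So $\rho>R$ by (1), and we fix such a labelling. Since it has a good word, it has three further properties:

- every cell has at most $Q$ variables;
- any two digits of one variable that are allotted to the same link match;
- each class label occurs at most $q^{1-\sigma}+1$ times in a group.

*Constraints.* Every conflicting pair $u,v$ lies in a set of $d_c$ mutually conflicting variables. This is clear if $u$ and $v$ are in the same group. Otherwise their groups are related. By the class labels, $u$ then conflicts with at least $q-q^{1-\sigma}-1\ge d_c-1$ variables in the group of $v$, and $v$ is among the variables with which it conflicts.

Take one such set as a constraint for each conflicting pair. If $d_c\ge Q$, take also, for each cell, a set of $d_c$ variables of its group that contains the cell. The SUDOKU code defined by these constraints is exactly $\mathcal C$, whatever the value of $d_c$.

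To make the code regular, first list each constraint $d_c$ times. All variable degrees are now multiples of $d_c$, and are at most some $\Delta$ independent of $N$. Let $d_v\ge q\Delta$ be a multiple of $d_c$. In each group, form a sequence in which each variable $u$ occurs $d_v-\deg u$ times consecutively. Its length is $d_cK$ for an integer $K\ge q(d_v-\Delta)/d_c\ge d_v$. Deal its entries cyclically into $K$ new constraints. Each receives $d_c$ distinct variables of the group. The code is unchanged and is now $(d_v,d_c)$-regular.

### C. Decoding the Construction

Suppose that $d_c\ge q^\beta$, and let any $x\in\mathcal C$ be sent. Write $v_i(c)$ for the variable of group $i$ with value $c$. For fixed $c$, no two of these variables conflict. Their digits therefore match pairwise in each link, and so do their labels in each check.

Call a cell *sealed* if its lists contain only values that $x$ takes in that cell. We use two instances of the decoding rule.

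- **(i)** The value of a decided variable is deleted from all variables that conflict with it.
- **(ii)** If the cell of $v_i(c)$ is sealed, and $c$ has been deleted from the rest of that cell, then $v_i(c)$ is decided. To see this, take $\mathcal J$ to be the rest of the cell.

*End layers.* A variable in layer 1 or $T$ conflicts with $q-1$ variables of each group consecutive to its own. By (i), one fully received group decides its whole layer. Both end layers contain such a group, except with probability at most $2(1-C^q)^N$.

Now let $1<t<T$, and suppose that layer $t-1$ is decided. Layer $t$ is decoded in three stages.

*Sealing the cells.* Fix a value $c$ and a group $i$ in layer $t$. In the link from layer $t-1$, the decided variables of value $c$ supply $am$ digits. By Lemma 2, any variable of group $i$ whose $h$-part differs from that of $v_i(c)$ conflicts with one of them. It loses $c$ by (i). This holds for all $c$ and $i$, so all cells of layer $t$ are sealed.

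*Using the next layer.* Fix $c$ and a link between layers $t$ and $t+1$. Suppose that its received variables of value $c$ supply at least $am$ digits. Let $v_i(c)$ be an erased variable of this link in layer $t$. Every other variable of its cell has a different $y$-part. By Lemma 2, it conflicts with one of these received variables. So $v_i(c)$ is decided by (i) and (ii).

For fixed $c$, the supposition fails independently in the $N/m$ links, each time with probability below $\eta/2$. By Hoeffding's inequality, it fails in at most $\eta N/m$ links, except with probability at most $e^{-\eta^2N/(2m)}$. In that case at most $\eta N$ variables $v_i(c)$ of layer $t$ remain undecided.

*Using the checks.* As long as some of these remain, some check contains exactly one group $i$ with $v_i(c)$ undecided. Check labels are distinct within a group. By Lemma 2, every other variable of group $i$ conflicts with one of the $k-1$ decided variables of value $c$ in that check. So $v_i(c)$ is decided by (i) and (ii). Repeating this decides all of them.

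A union bound over values and layers shows that decoding fails with probability at most
$$2(1-C^q)^N+qT\,e^{-\eta^2N/(2m)},$$
which is exponentially small in $n$. This proves (b). Successful decoding implies (a). Since $\mathcal C$ does not depend on $d_c$, and $d_c=\lceil q^\beta\rceil$ is admissible, (a) holds for the smaller degrees too. Proposition 1 is proved. ∎

### D. Limit of the Subset Decoder

The decoder can use a list only after it has shrunk below $q^\beta$ values. We show that, in a code close to capacity, almost all lists can then be shrunk nearly that far without the help of the channel. This gives a description of the codeword with about $\beta n$ symbols, which is too short.

We use the identity behind the area theorem [11]. Let $X$ be any random word, and let $W_s$ contain each variable independently with probability $s$. Put $\phi(s)=H(X_{W_s}\mid W_s)$. Then $\phi(0)=0$, $\phi(C)=I(X;Y)$ and
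$$\phi'(s)=\sum_vH\bigl(X_v\mid W_s\setminus\{v\},\,X_{W_s\setminus\{v\}}\bigr). \tag{2}$$
This derivative is non-increasing and at most $\sum_vH(X_v)\le n$.

Suppose that Proposition 2 is false. Then there is a sequence of codes with $q\to\infty$, constraint degrees at most $q^\beta$, rate at least $C-o(1)$, and $o(n)$ undecided variables on average. All asymptotic notation refers to this sequence.

Some erased variable gets decided, and a value is deleted only if it occurs at a neighbour. Hence $n\ge q$. By Markov's inequality, there is a set $\mathcal C'$ of at least half the codewords with $\mathbb E_S|F(x,S)|=o(n)$ uniformly for $x\in\mathcal C'$.

*Step 1: a concentrated distribution on the code.* Passing to a concentrated distribution at a small cost in entropy is an idea found in Austin [12]. The form used here is related to the duality between entropy and Brascamp–Lieb inequalities [13].

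Put $\theta=C/2$. Choose probability distributions $p_v$ on $[q]$ that maximise
$$\Psi=\sum_{x\in\mathcal C'}\prod_vp_v(x_v)^\theta .$$
Let $X$ take the value $x\in\mathcal C'$ with probability $\Psi^{-1}\prod_vp_v(x_v)^\theta$. For positive functions $f_v$, replacing each $p_v$ by the normalisation of $p_vf_v$ cannot increase $\Psi$. This says that
$$\mathbb E\prod_vf_v(X_v)^\theta\le\prod_v\Bigl(\sum_cp_v(c)f_v(c)\Bigr)^\theta. \tag{3}$$

Comparison with uniform $p_v$ gives $\log\Psi\ge\log|\mathcal C'|-\theta n\ge(\theta-o(1))n$. By Gibbs' inequality,
$$H(X)=\log\Psi-\theta\sum_v\mathbb E\log p_v(X_v)\ge(\theta-o(1))n+\theta\sum_vH(X_v).$$
On the other hand, $H(X\mid Y)\le\mathbb E|F(X,S)|=o(n)$, so
$$H(X)=\phi(C)+o(n)\le2\theta\sum_vH(X_v)+o(n).$$
Together these give $\sum_vH(X_v)=(1-o(1))n$, and then
$$H(X)\ge(C-o(1))n,\qquad \phi(C)\ge(C-o(1))n. \tag{4}$$
Since $\phi(C)\le\theta n+\theta\phi'(\theta)$, we also have
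$$\phi'(\theta)=(1-o(1))n. \tag{5}$$

*Step 2: light values.* Fix $\gamma>0$ with $\beta':=\beta+\gamma\ln(1/\delta)<C$, and put $\kappa=e^{-3/(\gamma\theta)}$. Let $\mu_v(c)$ be the sum of $p_w(c)$ over the neighbours $w$ of $v$. Call $c$ *light at $v$* if $\mu_v(c)\le\kappa\ln q$, and *heavy* otherwise. This classification does not depend on the transmitted word.

For real $s$, apply (3) with $f_w(c)=e^{s/\theta}$ at the neighbours $w$ of $v$, and all other function values equal to 1. This gives
$$\mathbb E\,e^{s|\mathcal N_c(v)|}\le\exp\bigl(\theta\mu_v(c)(e^{s/\theta}-1)\bigr). \tag{6}$$
If $c$ is light, then $s=3/\gamma$ gives
$$\Pr\bigl(|\mathcal N_c(v)|>\gamma\ln q\bigr)\le q^{-3+\theta}\le q^{-2}. \tag{7}$$

Let $\Lambda_v$ be the set of heavy values that occur at no neighbour of $v$ in $W_\theta$, and put $\omega=\theta\kappa/4$. Using $1-\theta\le e^{-\theta}$ and (6) with $s=-\theta$, we get $\mathbb E|\Lambda_v|\le q^{1-2\omega}$. So $|\Lambda_v|\le q^{1-\omega}$, except with probability at most $q^{-\omega}$.

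If $X_v$ is heavy, it lies in $\Lambda_v$. The term for $v$ in $\phi'(\theta)$ is therefore at most
$$\log2+1-\omega\bigl(\Pr(X_v\text{ is heavy})-q^{-\omega}\bigr).$$
By (5), the expected number of variables with a heavy value is $o(n)$.

Let $Z_0(x)$ be the set of variables $v$ such that $x_v$ is heavy, or some light value $c$ has $|\mathcal N_c(v)|>\gamma\ln q$. Together with (7), we have shown that
$$\mathbb E|Z_0(X)|=o(n). \tag{8}$$

*Step 3: shrinking the lists without the channel.* Fix $x\in\mathcal C'$ and put $\ell=2q^{\beta'}$. For a set $Z$ of variables, let
$$B_v(Z)=\{c\text{ light at }v:\ \mathcal N_c(v)\cap Z=\emptyset\}.$$
Form the *closure* $\bar Z$ by repeatedly adding to the current set $Z'$ any variable $v$ with $|B_v(Z')|<\ell$. The sets $B_v$ shrink as $Z'$ grows, so the order of the additions does not matter.

**Lemma 3.** *There is a set $Z\supseteq Z_0(x)$ whose closure contains all variables, with $|Z|\le|Z_0(x)|+o(n)$ uniformly in $x\in\mathcal C'$.*

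*Proof.* The argument isolates rare bad events, as in Beck [14], and reconstructs a process from a short record, as in Kleitman and Winston [15].

Draw the erased set $S$ and start from $Z=Z_0(x)$. Let $U$ always denote the complement of $\bar Z$. Each $v\in U$ has $|B_v(\bar Z)|\ge\ell$. The sets $\mathcal N_c(v)$ with $c\in B_v(\bar Z)$ are disjoint subsets of $U$, each of size at most $\gamma\ln q$. Call $v\in U$ *unlucky* if fewer than $q^\beta$ values $c\in B_v(\bar Z)$ have $\mathcal N_c(v)\subseteq S$.

For fixed $Z$, the number of these values is a sum of independent indicators with mean at least $\ell\delta^{\gamma\ln q}=2q^\beta$. By the Chernoff bound, $v$ is unlucky with probability at most $e^{-q^\beta/4}$.

While there is an unlucky variable, take the first one $v$ and record the pair $(v,|B_v(\bar Z)|)$. Then add to $Z$ both $v$ and all the sets $\mathcal N_c(v)$ with $c\in B_v(\bar Z)$. Each step adds at most $q^2$ variables.

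The *unordered* set of the first $j$ records determines the first $j$ steps, without knowledge of $S$. Indeed, consider a recorded variable that has not yet been taken. If its set $B_v(\bar Z)$ already has the recorded size, then that set does not change before the variable is taken, so the variable is already unlucky. The next variable taken is therefore the first one with this property.

Given the records, the $j$ events of being unlucky concern disjoint sets of variables, because the set examined at each step is then added to $Z$. These events are thus independent. For $j=\lceil n/q^3\rceil$, the probability of at least $j$ steps is at most
$$\binom nj q^je^{-jq^\beta/4}\le\bigl(eq^4e^{-q^\beta/4}\bigr)^j=o(1).$$
So with probability $1-o(1)$ the process stops within $n/q^3$ steps, having added at most $n/q$ variables to $Z$. At that point no variable is unlucky, and Lemma 1 gives $U\cap S\subseteq F(x,S)$.

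At most $(eq^4)^{n/q^3}$ sets $U$ can arise from so few records. By Hoeffding's inequality, a union bound and $n\ge q$, with probability $1-o(1)$ all of them satisfy
$$|U\cap S|\ge\delta|U|-nq^{-1/3}.$$
Also $|F(x,S)|=o(n)$ with probability at least $1/2$. Choose $S$ for which all these events hold. Then $|U|=o(n)$, and $Z\cup U$ is the required set. ∎

*Step 4: a short description.* Describe $x\in\mathcal C'$ as follows. First give the set $Z$ of Lemma 3 and the values on it. Then, with $Z'$ the set of variables described so far, take the first $v\notin Z'$ with $|B_v(Z')|<\ell$, and give the index of $x_v$ in $B_v(Z')$.

The sets $B_v(Z')$ can be computed from the values already given. We have $x_v\in B_v(Z')$, because $x_v$ is light and occurs at no neighbour of $v$. By Lemma 3, the description reaches every variable. Using (8),
$$H(X)\le n\log2+\mathbb E|Z|+n\log\ell=(\beta'+o(1))n .$$
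Since $\beta'<C$, this contradicts (4). Proposition 2 is proved. ∎

### E. Limit of a Fixed Alphabet

Let $X$ be uniform on the code. Call $v$ *free* if some value other than $X_v$ occurs at none of its neighbours. A free variable can be changed on its own, so it is undetermined whenever it is erased. Under the hypothesis of Proposition 3, the expected number of free variables is therefore $o(n)$. That hypothesis also gives $H(X\mid Y)=o(n)$.

The term for $v$ in (2) is at most the expected logarithm of the number of values absent from the neighbours of $v$ in $W_s$. If $v$ is not free, this number has mean at most $1+(q-1)(1-s)$. By Jensen's inequality,
$$H(X)=\phi(C)+o(n)\le n\int_0^C\log\bigl(1+(q-1)(1-s)\bigr)\,ds+o(n).$$
This is the bound in Proposition 3. Its asymptotic form follows from $\int_\delta^1\ln s\,ds=-(1-\delta+\delta\ln\delta)$. ∎

### F. Results and Discussion

For given $q$, $d_c$ and decoder, consider the supremum of the rates attained by arbitrarily long SUDOKU codes with a vanishing expected fraction of unrecovered variables. Call its distance from $C$ the *gap*. Table I follows from Propositions 1 and 2. Every gap in it is at least of order $1/\ln q$, by Proposition 3.

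**Table I.** The gap as $q\to\infty$, for $2\le d_c=q^{\beta+o(1)}$ and $q-d_c=q^{1-o(1)}$.

| Constraint degree | Optimal decoder | Subset decoder |
|---|---|---|
| $\beta<1-\delta$ | tends to 0 | bounded away from 0 |
| $\beta\ge1-\delta$ | tends to 0 | tends to 0 |

At $\delta=1/2$, for example, the subset decoder can approach capacity with constraints of $\lceil\sqrt q\rceil$ variables, but not with constraints of at most $q^{0.49}$ variables.

The same sets of codewords serve in both rows of the table. Short constraints suffice to define these codes, and the longer ones are needed only by the decoder. The case $d_c=2$ shows that the set of all proper $q$-colourings of a graph of bounded degree can be an erasure code with rate arbitrarily close to capacity, once $q$ is large.

## IV. Conclusion

Regular SUDOKU codes with $q-d_c=q^{1-o(1)}$ approach the capacity of the erasure channel as the alphabet grows. In this range, the subset decoder of [2] can do so exactly when $d_c\ge q^{1-\delta-o(1)}$.

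The results are asymptotic and say nothing in favour of small alphabets. The construction needs unused values in each constraint, so it does not cover $d_c=q$. Its factor graphs have many short cycles, so it makes no claim about the random interleavers of [2] and [3]. We have not found an efficient encoder, nor determined how fast the gap can decrease with $q$.
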